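# The Optimal Noise for Smooth Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Several noise distributions have been proposed for $\varepsilon$-differential privacy with $\gamma$-smooth sensitivity. To our knowledge, none is known to be optimal for any $\gamma>0$. We give a closed-form distribution, which we call Scallop, and prove that it is exactly optimal for a range of parameters. The comparison is with all mechanisms, additive or not, that see the query value and its smooth sensitivity.

For queries with values in $\mathbb R^d$ under any norm and $\gamma\le 0.99\,\varepsilon/d$, Scallop is optimal for all convex losses at once if $\gamma\ge C\varepsilon^2/d$. It is optimal for the mean squared error if $\gamma\ge C\varepsilon^2/d^{3/2}$. For $d=1$, the threshold $\varepsilon^2$ has the right order.

For all $\gamma<\varepsilon/d$, we characterize the noise that minimizes any given moment. It follows that the PolyPlace distribution of Hladík and Tětek is never optimal. Finally, we determine the optimal error for $\varepsilon\to\infty$, including the leading constant. It is exponentially smaller than the error of PolyPlace.

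## 1 Introduction

When noise is scaled to global sensitivity, the best distribution is known: it is the staircase distribution [5, 11]. Its density is discontinuous, and its best shape depends on the loss function.

The same question for smooth sensitivity has been open since Nissim, Raskhodnikova and Smith [10] introduced the framework. Their Cauchy-type noise was followed by Student's T noise [2], by PolyPlace [7], and by the smooth indistinguishable distributions of Yamamoto and Shibuya [13]. Hladík and Tětek [7] argue that PolyPlace is optimal in the limit $\gamma\to0$, where it becomes the Laplace distribution. Yamamoto and Shibuya leave the optimum open even within their own family.

In this paper, we study the exact optimum for $\gamma>0$. Our main distribution has density proportional to

$$
\Big(\max_{n\in\mathbb Z}\ e^{n\varepsilon/d}\,(\|z\|-b_n)\Big)^{-d},
\qquad\text{where}\qquad
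b_n=\operatorname{sgn}(n)\,\frac{e^{\gamma|n|}-1}{e^\gamma-1}.
$$

As a function of $x=\|z\|$, this is a continuous chain of arcs of the form $A/(x-b_n)^d$, which explains the name. Our results are as follows, with errors measured in units of the smooth sensitivity.

**Theorem 1** (Informal version of Theorems 10, 15 and 18).

1. *Let $\gamma\le0.99\,\varepsilon/d$. Adding Scallop noise is $\varepsilon$-DP. If $\gamma\ge C\varepsilon^2/d$, no mechanism in the framework does better for any convex loss. If $\gamma\ge C\varepsilon^2/d^{3/2}$, none has a smaller mean squared error.*
2. *For all $0<\gamma<\varepsilon/d$ and $p<\varepsilon/\gamma$, a noise minimizes the $p$-th moment if and only if it has a certain transport certificate. At almost every radius, its density is flat or tangent to one of the arcs $A/(x-b_n)^d$.*
3. *For $d=1$, $\varepsilon\to\infty$ and $\gamma\le0.49\,\varepsilon$, the optimal mean squared error is*
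$$
(1+o(1))\Big(\frac{3-e^{-2\gamma}}4\Big)^{2/3}e^{-2\varepsilon/3}.
$$

Part 1 shows that smooth sensitivity behaves differently from global sensitivity. Once $\gamma$ passes a threshold, the steps of the staircase disappear, and so does the dependence on the convex loss. For $d=1$ and small $\varepsilon$, Scallop is not optimal when $\gamma\le c\varepsilon^2$ (Proposition 17). In high dimension the result also covers large privacy budgets. For example, with $\gamma=\varepsilon/(2d)$, Scallop has exactly the optimal mean squared error for every $\varepsilon\le c\sqrt d$.

Part 3 shows that smoothness costs little for large $\varepsilon$. The optimum is asymptotically within a factor $1.32$ of the staircase variance $2^{-2/3}e^{-2\varepsilon/3}$, even for $\gamma=0.49\,\varepsilon$. In comparison, PolyPlace has variance at least $1/(3\varepsilon^2)$, and the distributions of [13] have infinite variance for $\gamma\ge\varepsilon/3$ (Appendix B).

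**Scope of the results.** Our notion of optimality is minimax among mechanisms that are given the query value and its smooth sensitivity. A mechanism that knows more about a particular query can do better. Between the ranges of parts 1 and 3, we characterize the optimum but do not obtain a closed form. We have not optimized the constant $C$.

### 1.1 Technical Overview

Averaging and rearrangement reduce the problem to a linear program over radial densities. Each constraint bounds how much the density may drop between two radii.

Suppose a candidate density meets such a constraint with equality. Then the ratio of any competing density to the candidate cannot decrease from the inner radius to the outer one. We view radii with below-average loss as supply and radii with above-average loss as demand. If the supply can be routed to the demand along tight constraints, the candidate is optimal.

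For Scallop, tight constraints lead from each arc to the next. They preserve the relative position within the arc, which we call the *phase*. Supply and demand are only approximately equal within each phase. For $\gamma=0$, this imbalance is the reason that a staircase beats the Laplace distribution.

The key fact is that at two of the arcs, a whole interval of scale changes is tight. This lets us move the phase by about $\gamma d/\varepsilon$ at no cost. When this freedom exceeds the imbalance, an exact routing exists.

For general parameters, Kantorovich duality shows that a routing is also necessary. A point whose slope does not match any arc has no freedom of phase, so its supply and demand would have to balance exactly. We show that this happens only on a null set.

### 1.2 Related Work

The closest work is [7], whose analysis treats shifts and scale changes jointly. If $n$ ranges over the reals in our formula and $d=1$, one gets a PolyPlace density (Appendix B). Yamamoto and Shibuya [13] combine smooth sensitivity with staircase shapes.

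The staircase is due to Geng and Viswanath [5] and to Soria-Comas and Domingo-Ferrer [11]. Kulesza, Suresh and Wang [8] extended it to general norms, and we take from them the use of the Brunn–Minkowski inequality. Our averaging step is the classical Hunt–Stein argument [9]. A mechanism that is optimal for many losses at once was first found for counting queries [6].

The inverse sensitivity mechanism [1] and its refinement [3] have per-instance guarantees. They need more information about the query than its smooth sensitivity.

## 2 Preliminaries

### 2.1 Differential Privacy

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ and a symmetric adjacency relation $\sim$ on datasets. A mechanism $M$ is $\varepsilon$-DP if $\Pr[M(D)\in A]\le e^\varepsilon\Pr[M(D')\in A]$ for all $D\sim D'$ and all measurable $A$.

**Definition 2** ([10]). The $\gamma$-smooth sensitivity of a query $q$ with values in $\mathbb R^d$ is
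$$
\mathrm{SS}^\gamma_q(D)=\sup_{D'\sim D''}e^{-\gamma\operatorname{dist}(D,D')}\,\|q(D')-q(D'')\|.
$$

We assume that it is positive and finite. On adjacent datasets, the query values $q,q'$ and the smooth sensitivities $S,S'$ satisfy
$$
\|q-q'\|\le\min(S,S'),\qquad e^{-\gamma}\le S/S'\le e^\gamma. \tag{1}
$$

**Definition 3.** A *generic mechanism* is a Markov kernel $M$ from $\mathbb R^d\times(0,\infty)$ to $\mathbb R^d$ that is $\varepsilon$-DP for the adjacency (1). A *loss* is a continuous, nondecreasing, unbounded function $\ell:[0,\infty)\to[0,\infty)$. The *risk* of $M$ is
$$
\sup_{q,S}\ \mathbb E\,\ell\big(\|M(q,S)-q\|/S\big).
$$
We write $\mathrm{OPT}$ for the infimum of the risk, and call $M$ *optimal* if it attains $\mathrm{OPT}$.

Under the adjacency (1), the query $(q,S)\mapsto q$ has smooth sensitivity exactly $S$. So generic mechanisms are precisely the rules for which $M(q(D),\mathrm{SS}^\gamma_q(D))$ is private for every query.

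For $\lambda\in[e^{-\gamma},e^\gamma]$ and $x\in\mathbb R$, define
$$
T_\lambda x=\lambda x+\min(1,\lambda).
$$
The letter $\lambda$ always ranges over this interval.

**Definition 4.** A *profile* is a nonincreasing function $F:(0,\infty)\to(0,\infty)$ with $\int F(x)x^{d-1}dx<\infty$. It is *admissible* if
$$
F(T_\lambda x)\ge e^{-\varepsilon}\lambda^{-d}F(x)\qquad\text{for all }x>0\text{ and all }\lambda. \tag{2}
$$
We identify $F$ with the mechanism $q+SZ$, where $Z$ has density proportional to $F(\|z\|)$.

The following reduction is proved in Appendix A.

**Lemma 5.** *Every admissible profile is a generic mechanism. If $\mathrm{OPT}<\infty$, then some admissible profile is optimal.*

For $\gamma>\varepsilon/d$, inequality (2) fails at the fixed point of $T_{e^{-\gamma}}$, so no generic mechanism has finite risk. From now on we assume $0<\gamma<\varepsilon/d$, and we write
$$
\eta=\varepsilon/d,\qquad \kappa=\gamma/\eta\in(0,1),\qquad \xi=1/(e^\eta-1).
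$$

### 2.2 Two Classical Tools

**Fact 6** (Brunn–Minkowski [4]). *If $A,B,E\subseteq\mathbb R^d$ are nonempty and measurable and $A+B\subseteq E$, then $|E|^{1/d}\ge|A|^{1/d}+|B|^{1/d}$.*

**Fact 7** (Kantorovich duality [12, Theorem 5.10]). *Let $m_-,m_+$ be finite measures of equal mass on $(0,\infty)$, and let $\Delta(x,y)\ge0$ be lower semicontinuous. The minimum of $\int\Delta\,d\pi$ over couplings $\pi$ of $m_-$ and $m_+$ is attained. It equals the supremum of $\int f_+\,dm_+-\int f_-\,dm_-$ over bounded continuous functions with $f_+(y)-f_-(x)\le\Delta(x,y)$.*

## 3 The Optimal Smooth Sensitivity Mechanism

**Definition 8.** For $n\in\mathbb Z$, let $b_n=\operatorname{sgn}(n)(e^{\gamma|n|}-1)/(e^\gamma-1)$. The *Scallop distribution* is given by the profile
$$
F_*=G^{-d},\qquad\text{where}\qquad G(x)=\max_{n\in\mathbb Z}e^{n\eta}(x-b_n).
$$

We use coordinates in which every arc has length one. Let $P_n=\eta+\gamma\operatorname{sgn}(n)$, and put
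$$
x(n+\varphi)=b_n+\xi\,(b_n-b_{n-1})\,e^{\varphi P_n}\qquad(n\in\mathbb Z,\ 0\le\varphi\le1).
$$
We call $\varphi$ the *phase* of this point. The next lemma is a direct computation, which we defer to Appendix A.

**Lemma 9.**

1. *We have $b_{n+1}=\max_\lambda T_\lambda b_n$ for every $n$.*
2. *The map $u\mapsto x(u)$ is a continuous increasing bijection of $\mathbb R$. On $[x(n),x(n+1)]$, we have $G(x)=e^{n\eta}(x-b_n)$.*
3. *As $\lambda$ ranges over the maximizers in part 1, we have $T_\lambda x(n+\varphi)=x(n+1+\varphi')$, where $\varphi'$ ranges over*
$$
\begin{cases}
[(1-\kappa)\varphi,\ (1-\kappa)\varphi+\kappa]&\text{if }n=-1,\\
\big[\tfrac{\varphi}{1+\kappa},\ \tfrac{\varphi+\kappa}{1+\kappa}\big]&\text{if }n=0,\\
\{\varphi\}&\text{otherwise.}
\end{cases}
$$
4. *For fixed parameters, $F_*(x)=\Theta\big((1+x)^{-d-\varepsilon/\gamma}\big)$ on $(0,\infty)$. In particular, $F_*$ is a profile.*

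Each set in part 3 contains $\varphi$ and has length at most $\kappa$. We can now state the main theorem.

**Theorem 10.** *If $Z$ has the Scallop distribution, then $q(D)+\mathrm{SS}^\gamma_q(D)\,Z$ is $\varepsilon$-DP. Moreover, for every $\kappa_0<1$ there is a constant $C$ such that the following holds in every dimension, for every norm and for all $\gamma\le\kappa_0\varepsilon/d$.*

*(a) If $\gamma\ge C\varepsilon^2/d$, the mechanism is optimal for every convex loss.*

*(b) If $\gamma\ge C\varepsilon^2/d^{3/2}$, the mechanism is optimal for the loss $\ell(x)=x^2$.*

*Proof.* Privacy follows from Lemmas 5 and 11. Lemma 12 handles the case of infinite risk and gives a sufficient condition for optimality otherwise. The hypotheses of (a) and (b) read $\kappa\ge C\varepsilon$ and $\kappa\ge C\varepsilon/\sqrt d$. For large enough $C$, Lemma 14 verifies the sufficient condition in both cases. ∎

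### 3.1 Proving Privacy

**Lemma 11.** *The profile $F_*$ is admissible. It satisfies (2) with equality for the steps in Lemma 9(3).*

*Proof.* By Lemma 9(1), for every $n$,
$$
e^{(n+1)\eta}(T_\lambda x-b_{n+1})\le e^{(n+1)\eta}(T_\lambda x-T_\lambda b_n)=e^\eta\lambda\cdot e^{n\eta}(x-b_n).
$$
Maximizing over $n$ gives $G(T_\lambda x)\le e^\eta\lambda\,G(x)$, which is (2). For a step in Lemma 9(3), the displayed inequality is an equality. By Lemma 9(2), its two sides are then $G(T_\lambda x)$ and $e^\eta\lambda\,G(x)$. ∎

### 3.2 Proving Optimality

Let $X=\|Z\|$, define $U$ by $X=x(U)$, and let $w$ be the density of $U$. Let $v=\mathbb E\,\ell(X)$ be the risk of Scallop. We extend $\ell$ to negative arguments by the value $\ell(0)$. If $v<\infty$, put
$$
h(u)=\big(v-\ell(x(u))\big)\,w(u),\qquad H=\int_{-\infty}^1h(u)\,du.
$$
The function $h$ has integral zero. It is first nonnegative and then nonpositive, and $H>0$. We write $\mathrm{TV}$ for the total variation of a function.

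**Lemma 12.** *If $v=\infty$ or $\mathrm{TV}(h)\le\kappa H/5$, then Scallop is optimal.*

*Proof.* By Lemma 5, it suffices to show that every admissible profile $F$ has risk at least $v$. Let $R(u)=F(x(u))/F_*(x(u))$ wherever $x(u)>0$. Since $F$ satisfies (2), Lemma 11 gives
$$
R(u)\le R(u+1), \tag{3}
$$
$$
R(\varphi)\le R(1+\varphi')\qquad\text{for }\varphi\in[0,1]\text{ and }\tfrac{\varphi}{1+\kappa}\le\varphi'\le\tfrac{\varphi+\kappa}{1+\kappa}. \tag{4}
$$
By (3), $R$ is bounded away from zero on $[1,\infty)$. So if $v=\infty$, then $F$ also has infinite risk. Assume now that $v<\infty$. We must show that $\int hR\le0$.

*Step 1: collecting supply and demand.* For $\varphi\in[0,1)$, let
$$
A(\varphi)=\sum_{n\le0}h(n+\varphi),\qquad B(\varphi)=-\sum_{n\ge1}h(n+\varphi).
$$
Both functions integrate to $H$. Comparing each term with its average over $[n,n+1)$ gives
$$
|A-H|\le\kappa H/5,\qquad |B-H|\le\kappa H/5. \tag{5}
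$$
In particular, $A$ and $B$ are positive.

Because of the sign pattern of $h$, it follows that $\sum_{n\le m}h(n+\varphi)\ge0$ for all $m\le0$, and that $\sum_{n\ge m}h(n+\varphi)\le0$ for all $m\ge1$. Summation by parts and (3) now give
$$
\sum_{n\le0}(hR)(n+\varphi)\le A(\varphi)R(\varphi),\qquad
\sum_{n\ge1}(hR)(n+\varphi)\le-B(\varphi)R(1+\varphi). \tag{6}
$$

*Step 2: correcting the phase.* Define $\varphi'=\varphi'(\varphi)$ by $\int_0^{\varphi'}B=\int_0^\varphi A$. By (5) and $\int_0^1(A-B)=0$,
$$
\frac{4H}5\,|\varphi'-\varphi|\le\Big|\int_0^\varphi(A-B)\Big|\le\frac{2\kappa H}5\min(\varphi,1-\varphi).
$$
Since $\kappa/2\le\kappa/(1+\kappa)$, the point $\varphi'$ lies in the range allowed by (4). Therefore
$$
\int_0^1A(\varphi)R(\varphi)\,d\varphi
\le\int_0^1A(\varphi)R\big(1+\varphi'(\varphi)\big)\,d\varphi
=\int_0^1B(\varphi)R(1+\varphi)\,d\varphi.
$$
Integrating (6) over $\varphi$ now gives $\int hR\le0$. ∎

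It remains to bound $\mathrm{TV}(h)$. Write $n=\lfloor u\rfloor$ and $x=x(u)$. Then $x'(u)=P_n(x-b_n)=P_ne^{-n\eta}G(x)$. Hence, wherever $x>0$,
$$
w(u)\propto\rho(u)^{d-1}e^{-n\eta}P_n,\qquad\text{where}\qquad
\rho=\frac{x}{G(x)},\qquad(\log\rho)'=-\frac{P_nb_n}{x}. \tag{7}
$$
Thus $w$ is nonincreasing on $[1,\infty)$. For each $n\le0$, it is nondecreasing on $[n,n+1)$, and $w(n^-)\le e^\eta w(n)$.

Let $\sigma=\sqrt d/\varepsilon$. In the next two lemmas, $c$ and $C$ denote positive constants that depend only on $\kappa_0$. We assume that $\kappa\le\kappa_0$ and that $\sigma$ exceeds a sufficiently large such constant. In particular, $\eta\le1/\sigma$ is small. The first lemma says that $U$ is spread over a range of order $\sigma$. It is proved in Appendix A.

**Lemma 13.**

1. *Wherever $x(u)>0$, we have $c\le x'(u)\le Ce^{\gamma|u|}$ and $x(u)\le C(1/\eta+|u|)e^{\gamma|u|}$. If also $u\le1$, then $x'(u)\le C$.*
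2. *We have $w(u)\le(C/\sigma)e^{-c|u|/\sigma}$ for all $u$, and $w(u)\ge c/\sigma$ for $|u|\le c\sigma$.*
3. *We have $w(u)\le C\varepsilon\Pr[U>u]$ for $u\ge1$.*

**Lemma 14.** *For every convex loss with $v<\infty$, we have $\mathrm{TV}(h)\le C\varepsilon H$. If the loss is $x^2$, then $\mathrm{TV}(h)\le CH/\sigma$.*

*Proof.* Let $\psi(u)=\ell(x(u))-\ell(x(1))$, $N=\mathbb E|\psi(U)|$ and $r=\Pr[U<1]$. By Lemma 13(2), $c\le r\le1-c$. Since $h=(\mathbb E\psi(U)-\psi)\,w$, we get
$$
H=r\,\mathbb E\,\psi(U)_++(1-r)\,\mathbb E\,\psi(U)_-\ge cN.
$$
So it suffices to prove both bounds with $N$ in place of $H$.

The variation of a nonnegative function on a half-line is at most its initial value plus twice its total increase. We apply this to $w$ and to $|\psi|w$, moving away from $u=1$ in each direction. Along the way, $w$ increases only at the integers $n\le0$, and by at most $2\eta\,w(n)$. For these $n$, monotonicity of $w$ on $[n,n+1)$ gives
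$$
w(n)\le\int_n^{n+1}w\,du,\qquad
|\psi(n)|\,w(n)\le\int_n^{n+1}|\psi|\,w\,du+\int_n^{n+1}w\,d\psi.
$$
Hence $\mathrm{TV}(w)\le C/\sigma$ and $\mathrm{TV}(\psi w)\le C(\eta N+\int w\,d\psi)$. Consequently,
$$
\mathrm{TV}(h)\le C\Big(\frac N\sigma+\int w\,d\psi\Big). \tag{8}
$$

Let $s$ be the right derivative of $\ell$ at $x(1)$. By convexity and Lemma 13,
$$
N\ge s\,\mathbb E(X-x(1))_+\ge cs\sigma,
\qquad\text{and so}\qquad
\int_{-\infty}^1w\,d\psi\le Cs\le CN/\sigma.
$$
By Lemma 13(3),
$$
\int_1^\infty w\,d\psi\le C\varepsilon\int_1^\infty\Pr[U>u]\,d\psi(u)\le C\varepsilon N.
$$
Since $1/\sigma\le\varepsilon$, the first claim follows from (8).

Now let $\ell(x)=x^2$. Then $s=2(1+\xi)$, so $N\ge c\sigma/\eta$. By Lemma 13(1),
$$
\int w\,d\psi=2\,\mathbb E[x(U)x'(U)]\le\frac C\eta\,\mathbb E\,e^{3\eta|U|}.
$$
We have $\eta=1/(\sigma\sqrt d)$. So by Lemma 13(2), the last expectation is at most $C$ once $d$ exceeds a constant $d_0$. Then (8) gives the second claim. For $d\le d_0$, it follows from the first claim. ∎

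## 4 The Optimal Noise for All Parameters

In this section, $\ell(x)=x^p$ with $0<p<\varepsilon/\gamma$. By Lemmas 9(4) and 12, these are exactly the powers for which $\mathrm{OPT}$ is finite.

A *route* from $x$ to $y$ is a sequence $\lambda_1,\dots,\lambda_n$, with $n\ge0$, such that $T_{\lambda_n}\cdots T_{\lambda_1}x\ge y$. Its *cost* is $\sum_i(\varepsilon+d\log\lambda_i)$. Let $\Delta(x,y)$ be the least cost of a route. Each step costs at least $\varepsilon-d\gamma>0$. By compactness, the least cost is therefore attained, and $\Delta$ is lower semicontinuous. Routes can be concatenated, so $\Delta$ satisfies the triangle inequality.

A profile $F=e^{-g}$ is admissible if and only if
$$
g(y)-g(x)\le\Delta(x,y)\qquad\text{for all }x,y>0. \tag{9}
$$
We call the pair $(x,y)$ *tight* if equality holds.

**Theorem 15.** *Let $F$ be an admissible profile with finite risk $v$. Let $m_+$ and $m_-$ be the positive and negative parts of the measure $m=(x^p-v)F(x)x^{d-1}dx$.*

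*(a) $F$ is optimal if and only if some coupling of $m_-$ and $m_+$ is concentrated on tight pairs.*

*(b) If $F$ is optimal, then for almost every $x$, either $F'(x)=0$ or $F'(x)/F(x)=-d/(x-b_n)$ for some integer $n$.*

*Proof of (a).* Suppose that such a coupling $\pi$ exists, and let $\tilde F$ be admissible. The ratio $R=\tilde F/F$ satisfies $R(y)\ge R(x)$ on tight pairs. Hence $\int R\,dm=\int(R(y)-R(x))\,d\pi\ge0$, which says that $\tilde F$ has risk at least $v$.

Conversely, let $F$ be optimal. It is bounded by $e^\varepsilon F(1)$, so we can choose $L$ with $F\le LF_*$ on $(0,v^{1/p}]$. The profile $\min(F,LF_*)$ is admissible. Its risk is below $v$ unless it equals $F$ almost everywhere. Together with (3) and Lemma 9(4), this shows that $F(x)=\Theta((1+x)^{-d-\varepsilon/\gamma})$.

Take $f_-,f_+$ as in Fact 7, and let $\tilde g(y)=\inf_x(f_-(x)+\Delta(x,y))$. Then $f_+\le\tilde g\le f_-$, and $\tilde g$ satisfies (9). So for small $t\ge0$, the function $F_t=e^{-(1-t)g-t\tilde g}$ is an admissible profile with finite risk. By optimality,
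$$
\int(x^p-v)F_t(x)x^{d-1}dx\ge0,
$$
with equality at $t=0$. The tail estimate allows us to differentiate at $t=0$, which gives $\int\tilde g\,dm\le\int g\,dm$. Hence $\int f_+\,dm_+-\int f_-\,dm_-\le\int g\,dm$.

By Fact 7, some coupling $\pi$ satisfies
$$
\int\Delta\,d\pi\le\int g\,dm=\int(g(y)-g(x))\,d\pi<\infty.
$$
By (9), it is concentrated on tight pairs. ∎

For part (b), we need to know what tight pairs look like. At a point with $g'(x)>0$, let $\beta(x)=x-d/g'(x)$. This is the pole of the curve $A/(x-\beta)^d$ that is tangent to $F$ at $x$.

Let $\Psi(\beta)=\max_\lambda T_\lambda\beta$. This is an increasing bijection of $\mathbb R$ with $\Psi(\beta)\ge\beta+1$ and $\Psi(b_n)=b_{n+1}$. For $\beta\notin\{-1,0\}$, the maximizer is unique. It equals $e^{-\gamma}$ for $\beta<-1$, equals $1$ for $-1<\beta<0$, and equals $e^\gamma$ for $\beta>0$.

**Lemma 16.** *Let $x<y$ be a tight pair. Suppose that $g$ is differentiable at both points and that at least one of the derivatives is positive. Then both are positive, and every cheapest route $\lambda_1,\dots,\lambda_n$ ends exactly at $y$. Moreover, each $\lambda_i$ maximizes $T_\lambda\Psi^{i-1}(\beta(x))$, and $\beta(y)=\Psi^n(\beta(x))$.*

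*Proof.* Let $\Phi=T_{\lambda_n}\cdots T_{\lambda_1}$. This is an affine map with slope $\Lambda=\prod_i\lambda_i$.

Suppose that $\Phi x>y$. Tightness forces $g$ to be constant on $[y,\Phi x]$. The same route also works from points slightly left of $x$, so $g$ is constant there too. Then both derivatives vanish, which is a contradiction. Hence $\Phi x=y$.

Let $\tilde\Phi$ and $\tilde\Lambda$ correspond to any other choice of $n$ multipliers. By (2),
$$
g(\tilde\Phi\tilde x)-g(\tilde x)-d\log\tilde\Lambda\le n\varepsilon,
$$
with equality for $\tilde x=x$ and the original route. Differentiating in $\tilde x$ gives $g'(x)=\Lambda g'(y)$. So both derivatives are positive, and $\beta(y)=\Phi\beta$, where $\beta=\beta(x)$.

Now fix $\tilde x=x$ and vary the multipliers. We have $\tilde\Phi x=\tilde\Lambda(x-\beta)+\tilde\Phi\beta$ and $g'(y)(x-\beta)=d/\Lambda$. So to first order, the left side changes by $g'(y)(\tilde\Phi\beta-\Phi\beta)$.

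Thus no allowed change of a single $\lambda_i$ increases $\Phi\beta$ to first order. The function $\lambda\mapsto T_\lambda b$ is concave for every $b$, and the later maps have positive slopes. So $\lambda_i$ maximizes $T_\lambda(T_{\lambda_{i-1}}\cdots T_{\lambda_1}\beta)$. The claim follows by induction on $i$. ∎

*Proof of Theorem 15(b).* The maps $T_{e^{-\gamma}},T_1,T_{e^\gamma}$ generate a countable group of affine maps. Call $x$ *good* if $g$ is differentiable at every positive point of its orbit. Since $g$ is monotone, almost every point is good. Let $E$ be the set of good points with $g'(x)>0$ and $\beta(x)\notin\{b_n:n\in\mathbb Z\}$. We must show that $E$ is null.

For $x\in E$, let $\lambda$ be the unique maximizer of $T_\lambda\beta(x)$. If (2) is an equality for this $x$ and $\lambda$, call $T_\lambda x$ the *successor* of $x$. By Lemma 16, the successor lies in $E$ and has pole $\Psi(\beta(x))$. This pole determines $\lambda$, so every point has at most one predecessor.

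Passing to a predecessor lowers $g$ by at least $\varepsilon-d\gamma$, and $g$ is bounded below. So $E$ is partitioned into chains of successors, each with a first point.

Let $\pi$ be the coupling from (a). Almost every pair $(x,y)$ consists of good points and has $x<y$. By Lemma 16, if either point lies in $E$, then both lie in the same chain. Hence $m$ vanishes on every measurable union of chains.

The *type* of a chain is its finite or infinite sequence of multipliers. This sequence is nondecreasing and takes at most three values. If it is infinite, it is eventually equal to $e^\gamma$. So there are countably many types.

Fix a type. A chain of this type with first point $x$ consists of the points $z_i=\Lambda_i(x+\tau_i)$. The numbers $\Lambda_i$ and $\tau_i\ge0$ depend only on the type. The $\tau_i$ are bounded, and the $\Lambda_i\le e^{i\gamma}$ are bounded away from zero. Moreover, $F(z_i)=e^{-i\varepsilon}\Lambda_i^{-d}F(x)$. By a change of variables, almost every first point of this type satisfies
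$$
\sum_ie^{-i\varepsilon}(x+\tau_i)^{d-1}\big(\Lambda_i^p(x+\tau_i)^p-v\big)=0.
$$
Since $\gamma p<\varepsilon$, the left side is analytic on $x>0$. It is positive for large $x$, so it has countably many zeros. Thus the first points of each type form a null set, and so does $E$. ∎

The same tools show that the threshold in Theorem 10 has the right order for real-valued queries.

**Proposition 17.** *There is a constant $c>0$ such that for $d=1$, $\varepsilon\le c$ and $\gamma\le c\varepsilon^2$, Scallop is not optimal for the loss $x^2$.*

*Proof.* Suppose that it is optimal, and use the notation of Section 3.2. Take the coupling from Theorem 15(a), with $F_*$ normalized to be the density of $X$. The coupling has mass at most $v$. Since $\gamma\le\varepsilon/4$, Lemma 13 and (7) give $v=O(\varepsilon^{-2})$.

On the $n$-th arc, $\beta=b_n$. By Lemmas 16 and 9(3), the coupling therefore changes the phase by at most $2\kappa$. Let $D(\varphi)=\sum_nh(n+\varphi)$. For every Lipschitz function $\chi$ on $[0,1]$, we get
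$$
\int_0^1\chi D\le2\kappa v\operatorname{Lip}(\chi).
$$

For $d=1$, the density $w$ is constant on each $[n,n+1)$, except for the cutoff where $x(u)=0$. Choose an open interval of phases of length $1/2$ that avoids the cutoff. On this interval, Lemma 13 gives
$$
-D'(\varphi)=\sum_n(2xx'w)(n+\varphi)=\Omega(1/\varepsilon).
$$
Let $\chi$ be the derivative of a fixed nonnegative smooth bump, translated into this interval. Integration by parts gives $\int\chi D=\Omega(1/\varepsilon)$. Hence $\kappa=\Omega(\varepsilon)$, which contradicts $\gamma\le c\varepsilon^2$ for small $c$. ∎

## 5 The Optimal Noise for Large $\varepsilon$

For large $\varepsilon$, we use the least admissible profile above an indicator function. Given $a>0$, define
$$
F_0=\mathbf 1_{(0,a]},\qquad
F_{n+1}(y)=e^{-\varepsilon}\sup\{\lambda^{-d}F_n(x):x>0,\ y\le T_\lambda x\},\qquad
F^{(a)}=\sup_nF_n.
$$
By construction, $F^{(a)}$ is positive, is nonincreasing and satisfies (2). For $\gamma=0$, it is the staircase.

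**Theorem 18.** *Fix $d$, the loss $x^p$, and $\zeta>0$. Let $\varepsilon\to\infty$ with $0<\gamma\le(1-\zeta)\varepsilon/\max(d,p)$, and put*
$$
a=\Big(\frac{d\,(p+d-de^{-\gamma p})}{p^2}\;e^{-\varepsilon}\Big)^{1/(p+d)}.
$$
*Then $\mathrm{OPT}$ and the risk of $F^{(a)}$ are both $(1+o(1))\,a^p$, uniformly in $\gamma$.*

*Proof.* Let $\mu$ be the measure with $\mu((0,x])=x^d$, and let
$$
K=\int_0^1x^p\min(e^\gamma,1/x)^d\,d\mu=\frac{d\,e^{-\gamma p}}{p+d}+\frac dp\,(1-e^{-\gamma p}).
$$
Then $K$ lies between $d/(p+d)$ and $d/p$, and $a^{p+d}=K(p+d)e^{-\varepsilon}/p$. The function
$$
r\mapsto\frac d{p+d}\,r^p+Ke^{-\varepsilon}r^{-d} \tag{10}
$$
attains its minimum $a^p$ at $r=a$.

*Upper bound.* The mass of $F^{(a)}$ is at least $a^d$, and $\int x^pF_0\,d\mu=d\,a^{p+d}/(p+d)$. By (10), it suffices to show that
$$
\sum_{n\ge1}\int x^pF_n\,d\mu\le(K+o(1))\,e^{-\varepsilon}.
$$
Let $\theta=e^{-\zeta\varepsilon}$. Both $e^{\gamma p-\varepsilon}$ and $e^{\gamma d-\varepsilon}$ are at most $\theta$. The first term is explicit:
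$$
F_1(x)=e^{-\varepsilon}\cdot
\begin{cases}
\min\big(e^\gamma,(1+a)/x\big)^d&\text{if }x\le1+a,\\
\big(a/(x-1)\big)^d&\text{if }1+a<x\le1+e^\gamma a,\\
0&\text{otherwise.}
\end{cases}
$$
The first branch contributes $(1+a)^{p+d}Ke^{-\varepsilon}$. The second contributes
$$
O\big(a\log(1/a)+a^{p+d}e^{\gamma p}\big)\,e^{-\varepsilon}=o(e^{-\varepsilon}).
$$

For the other terms, note that $F_n\le e^{n(\gamma d-\varepsilon)}\le\theta^n$, and that $F_n$ vanishes beyond $(n+1)e^{n\gamma}$. Let $J_n=\sup_xx^{p+d}F_n(x)$. Since $(T_\lambda x)^{p+d}\lambda^{-d}\le2^{p+d}(e^{\gamma p}x^{p+d}+1)$, we have
$$
J_{n+1}\le2^{p+d}\big(\theta J_n+e^{-\varepsilon}\theta^n\big).
$$
As $J_0=O(e^{-\varepsilon})$, this gives $J_n\le C^n\theta^{n-1}e^{-\varepsilon}$ for $n\ge1$, with $C=C(d,p)$. Splitting the integral at $e^{-n\gamma}$ yields
$$
\int x^pF_n\,d\mu\le e^{-n\varepsilon}+d\,J_n\big(2n\gamma+\log(n+1)\big).
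$$
The sum over $n\ge2$ is $O(e^{-\varepsilon}+\varepsilon\theta)\,e^{-\varepsilon}=o(e^{-\varepsilon})$.

*Lower bound.* By Lemma 5, there is an optimal profile $F$. Normalize it so that $\int F\,d\mu=1$, and write $\sup F=r^{-d}$. Fix $\delta\in(0,1)$.

The risk of $F$ is $o(1)$, so $(0,\delta]$ carries mass $1-o(1)$. Under the bound $F\le r^{-d}$, the $p$-th moment is smallest when this mass is packed next to zero. Hence
$$
\int_0^\delta x^pF\,d\mu\ge(1-o(1))\,\frac d{p+d}\,r^p.
$$

For $y\le1$, apply (2) with $\lambda=\max(y,e^{-\gamma})$ and $x\to0$. This gives $F(y)\ge e^{-\varepsilon}r^{-d}\min(e^\gamma,1/y)^d$. Therefore
$$
\int_\delta^1x^pF\,d\mu\ge(K-d\,\delta^p/p)\,e^{-\varepsilon}r^{-d}.
$$
We add the two bounds and use that the minimum of (10) is $a^p$. Letting $\delta\to0$ finishes the proof. ∎

## References

[1] H. Asi and J. C. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.

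[2] M. Bun and T. Steinke. Average-case averages: Private algorithms for smooth sensitivity and mean estimation. *NeurIPS*, 2019.

[3] D. Durfee. Unifying Laplace mechanism with instance optimality in differential privacy. arXiv:2505.02798, 2025.

[4] R. J. Gardner. The Brunn–Minkowski inequality. *Bulletin of the AMS*, 39, 2002.

[5] Q. Geng and P. Viswanath. The optimal mechanism in differential privacy. arXiv:1212.1186, 2012.

[6] A. Ghosh, T. Roughgarden and M. Sundararajan. Universally utility-maximizing privacy mechanisms. *STOC*, 2009.

[7] R. Hladík and J. Tětek. Smooth sensitivity revisited: Towards optimality. arXiv:2407.05067, 2024.

[8] A. Kulesza, A. T. Suresh and Y. Wang. General staircase mechanisms for optimal differential privacy. *AISTATS*, 2025.

[9] E. L. Lehmann and J. P. Romano. *Testing Statistical Hypotheses*, 3rd edition. Springer, 2005.

[10] K. Nissim, S. Raskhodnikova and A. Smith. Smooth sensitivity and sampling in private data analysis. *STOC*, 2007.

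[11] J. Soria-Comas and J. Domingo-Ferrer. Optimal data-independent noise for differential privacy. *Information Sciences*, 250, 2013.

[12] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

[13] A. Yamamoto and T. Shibuya. Smooth indistinguishable distributions for differentially private mechanisms. arXiv:2612.31386, 2026.

## A Deferred Proofs

*Proof of Lemma 5.* Let $F$ be admissible, and take pairs that satisfy (1). For an output $y$, put $\lambda=S/S'$ and $x=\|y-q\|/S$. Then $\|y-q'\|/S'\le T_\lambda x$. By monotonicity and (2),
$$
S'^{-d}F\big(\|y-q'\|/S'\big)\ge e^{-\varepsilon}S^{-d}F(x).
$$
This proves privacy. We prove the second claim in two steps.

*Step 1: additive noise.* Take generic mechanisms $M_k$ whose risks tend to $\mathrm{OPT}$. Draw $\log S$ uniformly from $[-k,k]$. Independently, draw $q$ uniformly from the ball of radius $e^{2k}$. Let $Z_k=(M_k(q,S)-q)/S$.

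Since $\ell$ is unbounded, the laws of the $Z_k$ are tight. So a subsequence converges weakly to some $Z$, and $\mathbb E\,\ell(\|Z\|)\le\mathrm{OPT}$.

Fix $\lambda$ and a vector $u$ with $\|u\|\le\min(1,\lambda)$. The pair $(q',S')=(q-Su/\lambda,\ S/\lambda)$ is adjacent to $(q,S)$. Its law is within total variation distance $o(1)$ of the law of $(q,S)$. Also, $(y-q')/S'=\lambda(y-q)/S+u$ for every $y$. So for every bounded continuous $\chi\ge0$, privacy gives
$$
\mathbb E\,\chi(\lambda Z_k+u)\le e^\varepsilon\,\mathbb E\,\chi(Z_k)+o(1).
$$
In the limit, the law of $\lambda Z+u$ is at most $e^\varepsilon$ times the law of $Z$.

With $\lambda=1$, it follows that the law of $Z$ is at most $e^\varepsilon$ times each of its translates by a vector of norm at most $1$. Averaging over these vectors shows that $Z$ has a density $f$. For each $\lambda$ and $u$ as above, it satisfies
$$
f(\lambda z+u)\ge e^{-\varepsilon}\lambda^{-d}f(z)\qquad\text{for almost every }z. \tag{11}
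$$

*Step 2: radial noise.* For $t>0$, let $A_t$ be the set of Lebesgue density points of $\{f>t\}$. Let $r(t)$ be the radius of a ball with the same volume, and put $t'=e^{-\varepsilon}\lambda^{-d}t$.

Density points are not affected by null sets. So (11) gives $\lambda A_t+u\subseteq A_{t'}$ for every allowed $u$. By Fact 6, $r(t')\ge T_\lambda r(t)$ whenever $r(t)>0$. Hence $F(x)=\sup\{t:r(t)\ge x\}$ is positive and satisfies (2).

The function $F(\|z\|)$ arises from $f$ by replacing each level set with a centered ball of equal volume. This preserves the total mass and does not increase the expected loss. ∎

*Proof of Lemma 9.* The function $\lambda\mapsto T_\lambda b$ has slope $b+1$ for $\lambda<1$ and slope $b$ for $\lambda>1$. So the maximizers at $b=b_n$ are:

- $e^{-\gamma}$ for $n\le-2$;
- all of $[e^{-\gamma},1]$ for $n=-1$;
- all of $[1,e^\gamma]$ for $n=0$;
- $e^\gamma$ for $n\ge1$.

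In each case the maximum is $b_{n+1}$, which proves part 1.

Let $\delta_n=b_n-b_{n-1}\ge1$. Then $\delta_{n+1}/\delta_n=e^{\gamma\operatorname{sgn}(n)}$. Since $\xi e^\eta=1+\xi$, the formula for $x(n+\varphi)$ at $\varphi=1$ gives $b_{n+1}+\xi\delta_{n+1}$. So $x(u)$ is continuous. Its derivative is at least $(\eta-\gamma)\xi>0$, so it is an increasing bijection.

The lines with indices $n-1$ and $n$ in the definition of $G$ cross at $x(n)$. Both the slopes and the crossing points increase with $n$. This proves part 2.

For a maximizer $\lambda$, we have $T_\lambda x(n+\varphi)-b_{n+1}=\lambda\xi\delta_ne^{\varphi P_n}$. Hence
$$
\varphi'P_{n+1}=\varphi P_n+\log\lambda-\gamma\operatorname{sgn}(n).
$$
Substituting the maximizers gives part 3.

Finally, $G(0)\ge e^{-\eta}>0$. As $n\to\infty$, we have $x(n)=\Theta(e^{\gamma n})$ and $G(x(n))=\Theta(e^{(\eta+\gamma)n})$. This gives part 4. ∎

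*Proof of Lemma 13.* Write $n=\lfloor u\rfloor$ and $\varphi=u-n$. We use $\asymp$ for equality up to factors that depend only on $\kappa_0$.

*Part 1.* We have $x'(u)=P_n\xi\delta_ne^{\varphi P_n}\asymp e^{\gamma|u|}$ and $x(0)=\xi\asymp1/\eta$. This gives the bounds on $x'$ and $x$. It also shows that $x(u)>0$ implies $u\ge-C/\eta$. Hence $x'(u)\le C$ when $u\le1$.

*Part 2.* By (7), $\rho=1$ on $[0,1]$, and $\rho$ decreases as we move away from this interval. For $|u|\le c/\eta$, we have $x(u)\asymp1/\eta$ and $|b_n|\le C(|u|+1)$. So (7) gives
$$
\rho(u)\ge\exp\big(-C\eta^2(|u|+1)^2\big).
$$

In the other direction, we claim that $|b_n|/x(u)\ge c\min(\eta|n|,1)$ wherever $x(u)>0$. For $n<0$, this holds because $|b_n|\ge|n|$ and $x(u)\le\xi$. For $n>0$, it holds because $x(u)\le b_n+(1+\xi)e^{\gamma n}$ and $b_n\ge ce^{\gamma n}\min(n,1/\eta)$. Integrating (7) gives
$$
\rho(u)\le\exp\big(-c\min(\eta^2u^2,\eta|u|)\big)\qquad\text{for }|u|\ge4.
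$$

Let $\omega(u)=\rho(u)^{d-1}e^{-\eta u}$ where $x(u)>0$, and $\omega(u)=0$ elsewhere. Then $w\asymp\omega/\int\omega$. Since $d\eta^2=1/\sigma^2$, the lower bound on $\rho$ gives $\omega\ge c$ for $|u|\le c\sigma$.

We also have $\omega(u)\le Ce^{-c|u|/\sigma}$. For $d\ge2$, this follows from the upper bound on $\rho$, because $e^{-\eta u}\le C$ on the support. For $d=1$, it follows from $\eta=1/\sigma$ and $u\ge-C/\eta$. Thus $\int\omega\asymp\sigma$, which proves part 2.

*Part 3.* For $u\ge1$, we have $b_n\le x(u)$, so $|(\log\rho)'|\le2\eta$. Hence $w(u+s)\ge w(u)e^{-2\varepsilon s-\eta}$ for $s\ge0$. Integrating over $s$ finishes the proof. ∎

## B Comparison with Earlier Noise Distributions

Throughout this appendix, $d=1$. The density of $\mathrm{PolyPlace}(s,\alpha)$ is continuous. It is proportional to $(1-|z|/s)^{\alpha-1}$ for $|z|<s/\alpha$, and to $(1+|z|/s)^{-\alpha-1}$ otherwise. The mechanism of [7] uses $s=1/\gamma$ and $\alpha=\varepsilon/\gamma$.

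**Relation to Scallop.** Let $s=1/(e^\gamma-1)$, and let $n$ be real in Definition 8. For $x\ge s/\alpha$, the maximum is attained at some $n\ge0$ and is proportional to $(s+x)^{\alpha+1}$. For $x\le s/\alpha$, it is attained at some $n\le0$ and is proportional to $(s-x)^{1-\alpha}$. So $G$ is a polygon tangent to the reciprocal of a PolyPlace density, up to normalization.

**Claim 19.** *For $0<\gamma<\varepsilon$ and $0<p<\varepsilon/\gamma$, no admissible PolyPlace, Student's T or generalized Cauchy noise is optimal for the loss $x^p$.*

*Proof.* Each of these profiles is analytic on a half-line. If one were optimal, then one of the countably many identities in Theorem 15(b) would hold on a subset of that half-line of positive measure. It would then hold on the whole half-line. The profile would be constant or of the form $A/(x-b_n)$ there, so it would not be integrable. ∎

**Claim 20.** *The PolyPlace noise of [7] has variance at least $1/(3\varepsilon^2)$. The smooth indistinguishable distributions of [13, Definition 9] have infinite variance if $\gamma\ge\varepsilon/3$.*

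*Proof.* By the normalization in [7], the PolyPlace density is at most $\alpha/(2s)=\varepsilon/2$. Among such densities, the uniform density on $[-1/\varepsilon,1/\varepsilon]$ has the least variance.

The densities in [13] are nonincreasing in $|z|$ and satisfy $f(z)=e^{\varepsilon'}f(e^\gamma(|z|+1))$. The privacy analysis there requires $\varepsilon'\le\varepsilon$. So their tails are of order at least $|z|^{-\varepsilon/\gamma}$, and the variance diverges when $\varepsilon/\gamma\le3$. ∎
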